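# Fresh draws from a convex ABC posterior cost nearly $p^2$ simulations in the worst case, even after polynomial training

Claude

*Autonomous unpublished manuscript*

## Abstract

Global-Local ABC-MCMC supplements a random walk with a learned importance proposal and with finite-difference gradients. We ask how much any device of this kind can save. We take a standard Gaussian prior on $\mathbb R^p$, a convex acceptance region containing the unit ball, and a simulator that reports whether a parameter is accepted. An algorithm may spend $n$ calls on training. It must then produce a fresh draw, meaning one whose law given the training is close to the posterior.

We prove that, for large $p$ and $p\le n\le\exp(p^{1/8})$, every algorithm needs at least $cp^2/\log^8 n$ further calls in the worst case. A purely local sampler needs $O(p^2\log^2p)$ calls once $n\ge p^4$, so the exponent $2$ is exact for all such polynomial training budgets. The lower bound extends to kernels with exponential tails when the simulator reports a scalar in finite precision, and to uniform sampling from nearly isotropic convex bodies. If each rejection also returns a separating hyperplane, $cp/\log^{5/2}n$ calls are still needed.

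## 1 Introduction

Approximate Bayesian computation (ABC) replaces likelihood evaluations by simulation. A parameter is retained when the data simulated from it are close to the observations. Proposals from the prior are rarely retained in high dimension, so Marjoram et al. (2003) embedded the simulations in a Markov chain with local moves.

Local moves are short, and much work has gone into lengthening them. Meeds et al. (2015) estimate gradients with common random numbers. Gabrié et al. (2022) and Samsonov et al. (2022) combine local moves with a learned global proposal. Cao, Wang and Zhou (2024) bring both ideas to ABC. Their sampler mixes iterated importance resampling with Langevin moves, learns its proposal along decreasing tolerances, and is tuned for efficiency per unit cost. They prove geometric ergodicity under drift and weight conditions, which leaves open how the cost depends on the dimension $p$. The hope behind such methods is that an initial investment in learning will make later draws much cheaper than those of a random walk.

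For convex regions, random walks need about $p^2$ membership queries per draw from a warm start, given suitable rounding (Kannan et al., 1997; Cousins and Vempala, 2018; Kook et al., 2024). The available lower bounds do not say whether training can improve on this.

- Rademacher and Vempala (2008) prove a nearly quadratic bound for volume computation, and Chewi et al. (2023) prove bounds for sampling. Their high-dimensional instances are parallelepipeds and Gaussians, which polynomial training can learn.
- Ge et al. (2020) bound the cost of normalizing constants, and Pozza and Zanella (2025) bound the gain from a class of multiproposal chains.
- For smooth, well-conditioned targets with gradient access, the query complexity is subpolynomial in $p$ (OpenAI, 2026). The lower bounds in that setting are therefore subpolynomial too (Zhou and Suzuki, 2026; see also arXiv:2612.37448).

We know of no earlier lower bound for sampling log-concave targets that is superlinear in $p$ and survives training.

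We prove such a bound, with the optimal exponent. Consider a Gaussian prior and a convex acceptance region that is accessed through accept/reject answers. After polynomial training, a fresh draw still costs $p^2$ calls in the worst case, up to logarithmic factors. The statement covers all algorithms, including those that are adaptive, non-Markovian or computationally unbounded. On this class, global moves and finite-difference gradients can improve the worst-case cost of a local sampler by at most a polylogarithmic factor.

The hard region is a random polytope with many more facets than training can find. Related polytopes appear in Nazarov (2003). A new point from the prior violates about $\Delta$ facets, where $\Delta$ is $p$ divided by a power of $\log n$. Counting information therefore gives a bound of only about $\Delta$ calls. We gain a second factor of $\Delta$ by showing that an algorithm cannot steer around these facets unless it learns nearly $\Delta$ bits about each of many of them. The argument borrows the rectangle property from communication complexity (Kushilevitz and Nisan, 1997) and Gaussian perturbation from PAC-Bayes margin bounds (Langford and Shawe-Taylor, 2002). Its new ingredient is a betting process that depends on the output only through a blurred copy of it.

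Section 2 defines the cost of a fresh draw and describes a local sampler. Section 3 constructs the hard regions, and Section 4 states the results. Section 5 applies them to general ABC kernels and to convex bodies. Section 6 concludes. The proofs are in the Appendix.

## 2 Samplers with global and local moves

### 2.1 Training and fresh draws

Let the prior be $\pi=\mathcal N(0,I_p)$ and let $x(\theta)$ be the output of a deterministic simulator. With discrepancy $\mathfrak D$, observation $y$ and a uniform kernel of tolerance $\varepsilon$, the ABC posterior is
$$
\pi_{\mathcal C}=\pi(\cdot\mid\mathcal C),\qquad \mathcal C=\{\theta:\mathfrak D(x(\theta),y)\le\varepsilon\}.
$$
Let $\mathfrak C_p$ be the class of closed convex sets that contain the unit ball $\mathbb B$. A *membership call* at $\theta$ reports whether $\theta\in\mathcal C$. A *separation call* also returns, when $\theta\notin\mathcal C$, some hyperplane separating $\theta$ from $\mathcal C$.

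**Definition 1.** An $(n,m)$-*sampler* is a randomized algorithm with two stages. The training stage makes at most $n$ adaptive calls and stores an arbitrary state $S$. The sampling stage uses $S$, new random numbers and at most $m$ adaptive calls, and outputs a point $\theta$. Its error is
$$
\operatorname{err}(\mathcal C)=\mathbb E\,\big\|\operatorname{Law}(\theta\mid S)-\pi_{\mathcal C}\big\|_{TV}\in[0,1].
$$

Conditioning on $S$ makes the draw fresh. Without it, the sampler could return a point stored during training.

Every adaptive MCMC algorithm fits the definition. Its pilot runs, hyperparameter search and history form the training stage, and its output is the state reached $m$ calls later. A small error then means that the chain has forgotten its past.

### 2.2 A local sampler

Our benchmark is the proximal sampler (Lee et al., 2021), in the form used for convex regions by Kook et al. (2024) and Kook and Zhang (2025). Each stage performs rejection ABC near the current state.

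**Algorithm 1** (one stage of the local sampler). *Input:* a state $\theta$ and a step size $h\in(0,1)$.

1. Draw $v\sim\mathcal N(\sqrt{1-h}\,\theta,\,hI_p)$.
2. Draw $\theta'\sim\mathcal N(\sqrt{1-h}\,v,\,hI_p)$ repeatedly until $\theta'\in\mathcal C$.
3. Return $\theta'$.

## 3 A family of hard acceptance regions

### 3.1 The regions and a statistic

Let $p\le n\le\exp(p^{1/8})$ and let $\bar\Phi$ be the standard normal tail function. Put
$$
r^2=20\log n,\qquad \Delta=\frac{p}{r^5},\qquad M=\Big\lfloor\frac{\Delta}{2\bar\Phi(r)}\Big\rfloor .
$$
For large $p$,
$$
r=O(p^{1/16}),\qquad p\le n=e^{r^2/20},\qquad M\le e^{0.55r^2}.\tag{1}
$$
Draw $a_1,\dots,a_M$ independently from $G=\mathcal N(0,I_p)$ and set
$$
\mathcal C=\{\theta:|\langle a_i,\theta\rangle|\le r\sqrt p\ \text{ for all } i\le M\}.
$$

We detect the effect of the constraints with two exponentials. Let $\lambda_1=2r/3$ and $\lambda_2=5r/6$, and define
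$$
f_k(g)=e^{\lambda_k(g-r)},\qquad f=f_1-\tfrac13f_2 .
$$
For a standard normal $g$, their means are
$$
e_1=e^{-4r^2/9},\qquad e_2=e^{-35r^2/72},\qquad \bar f=e_1-\tfrac13e_2 .
$$
The negative term makes $f$ bounded above, which is essential in the proof.

For $\theta\neq0$ write $u=\theta/|\theta|$ and $g_i=\langle a_i,u\rangle$. Let $\mathcal H$ be the set of $\theta\in\mathcal C$ such that
$$
\Big|\frac{|\theta|^2}{p}-1\Big|\le4r^{-5/2},\qquad \sum_{i\le M}f(g_i)\le M\bar f-\frac\Delta3,\qquad \sum_{i\le M}f_1(g_i)^2\le2\Delta .\tag{2}
$$

### 3.2 What the calls reveal

We answer a call at $\theta$ by asking, for $i=1,2,\dots$ in turn, the *question* whether $|\langle a_i,\theta\rangle|\le r\sqrt p$. We stop at the first negative answer. For a separation call we then reveal that vector $a_i$ completely. The *record* consists of all answers and all revealed vectors.

Fix the random numbers of the algorithm, so that each question is determined by the earlier record. By induction, the $a_i$ are conditionally independent given the record. An unrevealed $a_i$ has law $G(\cdot\mid A_i)$, where $A_i$ is the set of vectors consistent with the answers about index $i$. For a revealed vector we put $A_i=\{a_i\}$, so that $G(A_i)=0$.

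Let $A_i^0$ be these sets at the end of training, and let $I=\{i:G(A_i^0)\ge1/2\}$. Write $f^u(a)=f(\langle a,u\rangle)$, and define $f_k^u$ in the same way. The points about which training has said little form the set
$$
\mathcal F=\Big\{\theta\ne0:\ \sum_{i\in I}G(f^u\mid A_i^0)\ge M\bar f-1\Big\}.
$$

## 4 Properties

**Notations:** We write $G(\varphi;A)=\int_A\varphi\,dG$ and $G(\varphi\mid A)=G(\varphi;A)/G(A)$. For a revealed vector, $G(\varphi\mid\{a_i\})$ means $\varphi(a_i)$. The letters $c,C$ denote positive absolute constants. Limits are taken as $p\to\infty$, uniformly over $p\le n\le\exp(p^{1/8})$ and over algorithms.

The first two propositions show that the posterior is concentrated on $\mathcal H\cap\mathcal F$. The third shows that this set is hard to reach.

**Proposition 1.** *With probability tending to one, $\mathcal C\in\mathfrak C_p$. Moreover, $\pi_{\mathcal C}(\mathcal H)\to1$ in probability.*

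**Proposition 2.** *For any deterministic training stage with at most $n$ calls of either type, $\pi_{\mathcal C}(\mathcal H\setminus\mathcal F)\to0$ in probability.*

**Proposition 3.** *There is $c>0$ with the following property. Consider a deterministic $(n,m)$-sampler that uses membership calls with $m\le c\Delta^2/r^6$, or separation calls with $m\le c\Delta$. Its output satisfies $\mathbb P(\theta\in\mathcal H\cap\mathcal F)\to0$.*

These give our main result.

**Theorem 1.** *There are $c>0$ and $p_0$ such that the following holds for $p\ge p_0$ and $p\le n\le\exp(p^{1/8})$.*

*(i) Every $(n,m)$-sampler that uses membership calls and has*
$$
m\le \frac{c\,p^2}{\log^8n}
$$
*satisfies $\operatorname{err}(\mathcal C)\ge0.9$ for some symmetric convex polyhedron $\mathcal C\in\mathfrak C_p$.*

*(ii) Every $(n,m)$-sampler that uses separation calls and has $m\le cp/\log^{5/2}n$ satisfies the same conclusion, for some valid choice of the separating hyperplanes.*

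The matching upper bound is essentially known. We include a proof because Definition 1 concerns a conditional law, whereas mixing bounds from a warm start concern a marginal law.

**Theorem 2.** *For large $p$, Algorithm 1 with $h=1/(p^2\log p)$ yields a $(p^4,\,Cp^2\log^2p)$-sampler that uses membership calls and has $\operatorname{err}(\mathcal C)\le1/4$ for every $\mathcal C\in\mathfrak C_p$.*

Let $m^*(n)$ be the least number of membership calls that achieves error $1/4$ on all of $\mathfrak C_p$ after $n$ training calls. For large $p$, the two theorems give
$$
\frac{c\,p^2}{\log^8n}\ \le\ m^*(n)\ \le\ Cp^2\log^2p,\qquad p^4\le n\le\exp(p^{1/8}).
$$
Thus $m^*(n)=p^{2+o(1)}$ whenever $n\ge p^4$ and $\log n=p^{o(1)}$.

Theorem 1(ii) shows that exact normal vectors can reduce the worst-case cost by a factor of at most about $p$. This is also the price of one finite-difference gradient.

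## 5 Two examples

### 5.1 ABC with a general kernel

Practical ABC algorithms see the value of the discrepancy and often use a smooth kernel. Let $K_\varepsilon(x,y)=\psi(|x-y|/\varepsilon)$, where $\psi\geq0$ is nonincreasing, $\psi(0)=1$, and $\psi(t)\le C_\psi e^{-t}$. The uniform, Laplace and Gaussian kernels qualify.

For $\mathcal C\in\mathfrak C_p$ with gauge $\|\theta\|_{\mathcal C}=\inf\{t>0:\theta\in t\mathcal C\}$, consider the model
$$
x(\theta)=p^2\varepsilon\,(\|\theta\|_{\mathcal C}-1)_+,\qquad y=0,\qquad \pi_\varepsilon(d\theta\mid y)\propto K_\varepsilon(x(\theta),y)\,\pi(d\theta).\tag{3}
$$
The simulator is scalar, convex and Lipschitz. A *$b$-bit call* returns $x(\theta)$ rounded up to one of $2^b$ fixed levels $0=\ell_1<\dots<\ell_{2^b}=\infty$.

**Corollary 1.** *Fix $\psi$, let $p$ be large, and let $p\le bn\le\exp(p^{1/8})$. An $(n,m)$-sampler that uses $b$-bit calls and has error at most $1/2$ for every posterior (3) must have*
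$$
m\ge \frac{c\,p^2}{b\log^8(bn)} .
$$

This applies to the sampler of Cao et al. (2024) with any global frequency, batch size, tolerance schedule, learned proposal or finite-difference gradient. The simulator in (3) has no randomness, so common random numbers give no further information.

### 5.2 Uniform sampling from a convex body

Call a convex body *nearly isotropic* if its uniform law has mean zero and covariance between $I_p/2$ and $2I_p$. Definition 1 applies with this uniform law as the target.

**Corollary 2.** *Let $p$ be large and $p\le n\le\exp(p^{1/9})$. An $(n,m)$-sampler that uses membership calls and has error at most $1/4$ for every nearly isotropic convex body must have $m\ge cp^2/\log^8n$.*

The quadratic cost is therefore not caused by poor rounding or by the lack of a starting point. Polynomial training can supply both.

## 6 Conclusion

For a Gaussian prior and a convex acceptance region containing the unit ball, we have determined the worst-case number of accept/reject calls per fresh draw after polynomial training. Once the training budget is at least $p^4$, this number is $p^2$ up to logarithmic factors, and a local sampler attains it. Large gains from a global proposal must therefore rest on something beyond convexity. Examples are low dimension, separated modes, a simple boundary, or simulator output that carries more than a scalar.

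The results have several limits. They are asymptotic, and the constants and logarithmic powers are not optimized. They concern a fresh draw of the whole parameter and do not bound the error in estimating one fixed posterior expectation. Corollary 1 requires finite precision. Finally, we do not know whether the bound for separation calls is attained.

## Appendix: Proofs

We use the following standard facts.

- **Šidák (1967).** A centered Gaussian vector $(X_i)$ satisfies $\mathbb P(|X_i|\le t_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le t_i)$.
- **Anderson (1955).** If $\mathcal C$ is symmetric and convex, then $\pi(\mathcal C-w)\le\pi(\mathcal C)$. Hence $\int e^{\langle w,\theta\rangle}d\pi_{\mathcal C}\le e^{|w|^2/2}$.
- **Hypercontractivity and its reverse (Nelson, 1973; Borell, 1982).** Let $F(\xi)=\mathbb P(\sqrt\eta\,\xi+\sqrt{1-\eta}\,\xi'\in D\mid\xi)$, where $\xi,\xi'$ are independent standard Gaussian vectors, and let $\alpha=G(D)$. If $q\ge1$ and $(q+1)\eta<1$, then
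$$
\|F\|_q\le\alpha^{1/(1+(q-1)\eta)},\qquad (\mathbb EF^{-q})^{-1/q}\ge\alpha^{1/(1-(q+1)\eta)} .\tag{4}
$$
- **Chi-square tails.** For $0<t\le1$, $\mathbb P(|\chi_p^2/p-1|>t)\le2e^{-pt^2/8}$.
- **Dilation.** For $s\ge1$, $\pi(s\mathcal C)\le s^p\pi(\mathcal C)$, by a change of variables.

### A.1 Proof of Proposition 1

By (1) and a union bound, with probability tending to one every $i$ satisfies $\big||a_i|^2/p-1\big|\le4r/\sqrt p$. On this event $\mathbb B\subset\mathcal C$. Since $r^3/\sqrt p\to0$, Šidák's inequality also gives
$$
\pi(\mathcal C)\ge\prod_i\big\{1-2\bar\Phi(r\sqrt p/|a_i|)\big\}=e^{-(1+o(1))\Delta}.\tag{5}
$$

The first condition in (2) fails on a set of prior mass at most $2e^{-2\Delta}$. Fix a point $\theta$ that satisfies it, and put $r_\theta=r\sqrt p/|\theta|$. Then $r(r_\theta-r)\to0$. Consequently $\mathbb P(\theta\in\mathcal C)=e^{-(1+o(1))\Delta}$, and
$$
0\le f(g)\le f_1(g)\le2,\qquad f_2(g)\le2f_1(g)\qquad\text{for } g\le r_\theta .\tag{6}
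$$

For a standard normal $g$, Mills' ratio gives
$$
\mathbb E[f_k(g);g>r_\theta]=e_k\bar\Phi(r_\theta-\lambda_k)\sim\frac{r}{r-\lambda_k}\bar\Phi(r),
$$
$$
\mathbb E[f_1(g)^2;g\le r_\theta]=e^{-4r^2/9}\,\bar\Phi(2\lambda_1-r_\theta)\sim3\bar\Phi(r).
$$
The ratios $r/(r-\lambda_k)$ equal $3$ and $6$, so $\mathbb E[f(g);g>r_\theta]\sim\bar\Phi(r)$. The contribution of $g<-r_\theta$ is $o(\bar\Phi(r))$, and $\bar f\to0$.

Given $\theta\in\mathcal C$, the $g_i$ are independent normals truncated to $[-r_\theta,r_\theta]$. The two sums in (2) therefore have conditional means
$$
M\bar f-(\tfrac12+o(1))\Delta\qquad\text{and}\qquad(\tfrac32+o(1))\Delta .
$$
By (6), their terms are bounded and their variances are $O(\Delta)$. Bernstein's inequality gives $\mathbb P(\theta\notin\mathcal H\mid\theta\in\mathcal C)\le2e^{-c\Delta}$. Integrating over $\theta$,
$$
\mathbb E\,\pi(\mathcal C\setminus\mathcal H)\le2e^{-2\Delta}+2e^{-(1+c+o(1))\Delta}.
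$$
Markov's inequality and (5) complete the proof. ∎

### A.2 The information in a record

**Lemma 1.** *Consider at most $k$ consecutive calls, where $k\ge1$, and suppose they change the sets $A_i$ into $A_i'$. Conditionally on the earlier record, with probability at least $1-e^{-0.4r^2}$,*
$$
\sum_{i\ \mathrm{unrevealed}}\log\frac{G(A_i)}{G(A_i')}\le kr^2 .
$$
*The sum is over the vectors that are still unrevealed after these calls.*

*Proof.* Let $\Pi$ be the product of the conditional probabilities of the answers actually given during these calls. The sum is at most $\log(1/\Pi)$. One call has at most $M+1$ patterns of answers. Iterated conditioning therefore gives $\mathbb E[1/\Pi]\le(M+1)^k\le e^{0.6kr^2}$. Now apply Markov's inequality. ∎

### A.3 Proof of Proposition 2

Work on the event of Lemma 1 for the training stage. Put $U_i=\mathbb R^p\setminus A_i^0$. Then
$$
M-|I|\le3nr^2,\qquad\sum_{i\in I}G(U_i)\le nr^2 .
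$$
For $i\in I$ we have $1\le1/G(A_i^0)\le1+2G(U_i)$, and hence
$$
G(f^u\mid A_i^0)\ge\bar f-G(f_1^u;U_i)-e_2G(U_i).
$$
Since $nr^2(e_1+e_2)\to0$, it follows that
$$
\sum_{i\in I}G(f^u\mid A_i^0)\ge M\bar f-o(1)-R(u),\qquad R(u):=\sum_{i\in I}G(f_1^u;U_i).
$$

On $\mathcal H$ we have $|\theta|^2\ge p/2$, so $\langle a,u\rangle\le\sqrt{2/p}\,|\langle a,\theta\rangle|$. For a fixed $a$ with $|a|^2\le5p/4$, Anderson's inequality gives
$$
\int_{\mathcal H}f_1^u(a)\,\pi_{\mathcal C}(d\theta)\le2\exp\{\lambda_1^2|a|^2/p-\lambda_1r\}\le2e^{-r^2/9}.
$$
For every unit vector $u$, Cauchy–Schwarz gives $G(f_1^u;|a|^2>5p/4)\le e^{-cp}$. Therefore
$$
\int_{\mathcal H}R(u)\,\pi_{\mathcal C}(d\theta)\le2nr^2e^{-r^2/9}+Me^{-cp}\to0 .
$$
Markov's inequality under $\pi_{\mathcal C}$ proves the claim. ∎

### A.4 Proof of Proposition 3

Set
$$
\beta=10^{-7},\qquad \sigma^2=\frac{10}{\beta\Delta},\qquad q=5r^2,\qquad j=\frac{1}{75r^4\sigma^2}=\frac{\beta\Delta}{750r^4}.
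$$
By (1), $j/r^2\to\infty$.

Append one call at the output $\theta$ to the sampling stage. This stage now asks at most $M(m+1)\le e^{r^2}$ questions. We condition throughout on the training record, which fixes $I$, the sets $A_i^0$ and $\mathcal F$.

**Step 1: a blurred version of the statistic.** For $z\in\mathbb R^p$ let $\eta_k=\lambda_k^2\sigma^2$, and define
$$
Q_{k,z}=\mathcal N\big(\lambda_kz,(1-\eta_k)I_p\big),\qquad \mu_z=e_1Q_{1,z}-\tfrac13e_2Q_{2,z}.
$$
If $G(A)>0$, put
$$
W_z(A)=\frac{\mu_z(A)}{G(A)},\qquad Y_z(A)=\max\{1-\beta W_z(A),\tfrac12\}.
$$
Call a set $A$ *regular for $z$* if
$$
\beta\mu_z(A)\le\tfrac12G(A)+e^{-2j}.
$$

**Lemma 2.** *Fix a unit vector $u$ and a Borel set $A$. Let $z=u+\sigma\xi$ with $\xi\sim\mathcal N(0,I_p)$. Then:*

*(a) $\mathbb E_\xi\,\mu_z(A)=G(f^u;A)$;*

*(b) $\|\mu_z(A)\|_{L^2(\xi)}\le2G(f_1^u;A)+\frac23G(f_2^u;A)+3e^{-3j}$;*

*(c) $A$ is regular for $z$ with probability at least $1-2^{1-q}$.*

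*Proof.* Let $F_k(\xi)=Q_{k,z}(A)$. This is the function $F$ in (4), with $\eta=\eta_k$ and $D=A-\lambda_ku$. Its mean $\alpha_k=G(A-\lambda_ku)$ satisfies $e_k\alpha_k=G(f_k^u;A)$. This proves (a).

Our parameters satisfy $3jq\eta_k\le1/5$. The first inequality in (4) therefore gives
$$
\|F_k\|_q\le\alpha_k^{1-q\eta_k}\le2\max\{\alpha_k,e^{-3j}\}.
$$
Since $q\ge2$ and $e_k\le1$, this proves (b).

If $\alpha_2\ge e^{-3j}$, the second inequality in (4) gives
$$
(\mathbb EF_2^{-q})^{-1/q}\ge\alpha_2^{1+3q\eta_2}\ge\alpha_2/2 .
$$
By Markov's inequality, each of the bounds
$$
F_1\le4(\alpha_1+e^{-3j}),\qquad F_2\ge\tfrac14(\alpha_2-e^{-3j})
$$
fails with probability at most $2^{-q}$. The second bound is trivial when $\alpha_2<e^{-3j}$. When both hold,
$$
\mu_z(A)\le G\big(4f_1^u-\tfrac1{12}f_2^u;A\big)+5e^{-3j}.
$$
With $t=e^{r(g-r)/6}$ we have $4f_1-f_2/12=4t^4-t^5/12\le2\cdot10^6$. The choice of $\beta$ now gives (c). ∎

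**Step 2: a betting process for each fixed $z$.** A question about index $i$ splits its current set $A$ into two parts $A'$ and $A''$. Call the question *scored* if $i\in I$ and $G(A)\ge e^{-j}$.

Start with capital $1$ and go through the questions of the sampling stage in order. At a scored question, multiply the capital by $Y_z(A^{\rm new})/Y_z(A)$, where $A^{\rm new}\in\{A',A''\}$ is the part selected by the answer. Stop permanently just before the first scored question for which $A'$ or $A''$ is not regular for $z$. This decision depends only on the earlier record. Let $L_z$ be the final capital.

For a regular set $A'$,
$$
G(A')Y_z(A')\le G(A')-\beta\mu_z(A')+e^{-2j}.
$$
A part with $G(A')=0$ also has $\mu_z(A')=0$ and can be ignored. Add the bounds for the two parts, and use $G(A)Y_z(A)\ge e^{-j}/2$. This gives
$$
G(A')Y_z(A')+G(A'')Y_z(A'')\le G(A)Y_z(A)+2e^{-2j}\le G(A)Y_z(A)(1+4e^{-j}).
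$$
Each multiplier thus has conditional mean at most $1+4e^{-j}$. There are at most $e^{r^2}$ questions, so $\mathbb EL_z\le2$ for every $z$. Consequently
$$
\bar L:=\int L_z\;\mathcal N(0,\sigma^2I_p)(dz)\qquad\text{satisfies}\qquad\mathbb E\bar L\le2 .\tag{7}
$$

For each complete record and each unit vector $u$, the Donsker–Varadhan inequality gives
$$
\mathbb E_\xi\log L_{u+\sigma\xi}\le\frac1{2\sigma^2}+\log\bar L=\frac{\beta\Delta}{20}+\log\bar L .\tag{8}
$$
This inequality holds record by record, so we may take $u$ to be the direction of the output.

**Step 3: what a successful record implies.** Let $A_i$ now denote the final sets. Call a complete record *successful* if

- the conclusion of Lemma 1 holds for the sampling stage, with $k=m+1$;
- its output $\theta$ lies in $\mathcal F$;
- $\mathbb P(\theta\in\mathcal H\mid\text{record})\ge1/r$.

By Lemma 1,
$$
\mathbb P(\theta\in\mathcal H\cap\mathcal F)\le e^{-0.4r^2}+1/r+\mathbb P(\text{the record is successful}).\tag{9}
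$$

Fix a successful record. Its output satisfies the first condition in (2) and passed every question in the appended call. Given the record, the $g_i$ are therefore independent and satisfy (6).

Let $s=\sum_iG((f_1^u)^2\mid A_i)$. The sum $\sum_if_1(g_i)^2$ has conditional mean $s$ and variance at most $4s$. If $s>3\Delta$, Chebyshev's inequality bounds the probability of the third condition in (2) by $36/s<1/r$. This contradicts success, so $s\le3\Delta$.

The sum $\sum_if(g_i)$ then has conditional variance at most $3\Delta$. If its mean exceeded $M\bar f-\Delta/4$, the second condition in (2) would have probability at most $432/\Delta<1/r$. We conclude that
$$
\sum_{i\le M}G(f^u\mid A_i)\le M\bar f-\frac\Delta4,\qquad\sum_{i\le M}G((f_1^u)^2\mid A_i)\le3\Delta .\tag{10}
$$
Every term in these sums is nonnegative.

Call $i\in I$ *light* if $G(A_i)\ge e^{-j}$, and *heavy* otherwise. Let $N_h$ be the number of heavy indices. Each unrevealed heavy index contributes at least $j-\log2$ to the sum in Lemma 1. Thus
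$$
N_h\le\frac{2(m+1)r^2}{j}\ \text{ for membership calls},\qquad N_h\le2(m+1)\ \text{ for separation calls}.
$$
For a small enough absolute constant $c$, the assumption on $m$ gives, in both cases,
$$
N_h\le\beta\Delta/20 .\tag{11}
$$

**Step 4: a successful record wins the bet.** Let $z=u+\sigma\xi$. Let $\mathcal R$ be the event, over $\xi$, that both parts of every scored question in the record are regular for $z$. By Lemma 2(c),
$$
\mathbb P(\mathcal R^c)\le4e^{r^2}2^{-q}=o(1/M).
$$

The multipliers for index $i$ telescope to $Y_z(\bar A_i)/Y_z(A_i^0)$, where $\bar A_i$ is its set after the last multiplication. On $\mathcal R$ we have $\bar A_i=A_i$ for every light $i$. We use three elementary bounds.

- For $i\in I$ and every $z$, we have $|W_z(A_i^0)|\le2(e_1+e_2)\le1$. Hence $Y_z(A_i^0)\le2$ and $-\log Y_z(A_i^0)\ge\beta W_z(A_i^0)$.
- For every real $w$, we have $\log\max\{1-w,\frac12\}\ge-w-w^2$.
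- For heavy $i$, we have $\log Y_z(\bar A_i)\ge-1$.

On $\mathcal R$, these give $\log L_z\ge\Lambda_z$, where
$$
\Lambda_z=\beta\sum_{i\in I}W_z(A_i^0)-\sum_{i\ \rm light}\big\{\beta W_z(A_i)+\beta^2W_z(A_i)^2\big\}-N_h .
$$
For every $z$ we also have $\log L_z\ge-M\log4$ and $\Lambda_z\le M$. Therefore
$$
\mathbb E_\xi\log L_z\ge\mathbb E_\xi\Lambda_z-3M\,\mathbb P(\mathcal R^c)=\mathbb E_\xi\Lambda_z-o(1).
$$

For the linear terms of $\Lambda_z$, we combine Lemma 2(a), the condition $\theta\in\mathcal F$, and (10):
$$
\mathbb E_\xi\Big[\sum_{i\in I}W_z(A_i^0)-\sum_{i\ \rm light}W_z(A_i)\Big]\ge(M\bar f-1)-\Big(M\bar f-\frac\Delta4\Big)=\frac\Delta4-1 .
$$

For a light index, Lemma 2(b) and (6) give
$$
\|W_z(A_i)\|_{L^2(\xi)}\le4G(f_1^u\mid A_i)+3e^{-2j}.
$$
By Jensen's inequality and (10),
$$
\sum_{i\ \rm light}\mathbb E_\xi W_z(A_i)^2\le96\Delta+18Me^{-4j}\le100\Delta .
$$

Together with (11), these estimates show that for large $p$,
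$$
\mathbb E_\xi\log L_z\ge\beta\Big(\frac\Delta4-1\Big)-100\beta^2\Delta-\frac{\beta\Delta}{20}-o(1)\ge\frac{3\beta\Delta}{20}.
$$
By (8), every successful record has $\bar L\ge e^{\beta\Delta/10}$. By (7), such records have total probability at most $2e^{-\beta\Delta/10}$. Substitute this into (9) and average over the training record. ∎

### A.5 Proof of Theorem 1

Run the sampler on the random region of Section 3. Propositions 1–3 hold uniformly over its random numbers, so they remain valid after averaging over them.

Given $a_1,\dots,a_M$ and the random numbers used in training, the set $\mathcal H\cap\mathcal F$ is fixed and the output has law $\operatorname{Law}(\theta\mid S)$. Hence
$$
\mathbb E\operatorname{err}(\mathcal C)\ge\mathbb E\,\pi_{\mathcal C}(\mathcal H\cap\mathcal F)-\mathbb P(\theta\in\mathcal H\cap\mathcal F)=1-o(1)
$$
whenever $m$ satisfies the condition of Proposition 3. Since $\mathcal C\in\mathfrak C_p$ with probability tending to one, some realization in $\mathfrak C_p$ has error at least $0.9$.

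Finally, $\Delta^2/r^6=p^2/(20\log n)^8$ and $\Delta=p/(20\log n)^{5/2}$. ∎

### A.6 Proof of Theorem 2

For $\mathcal C\in\mathfrak C_p$, a point within total variation distance $1/20$ of $\pi_{\mathcal C}$ can be generated with $p^3(\log p)^{O(1)}$ membership calls (Cousins and Vempala, 2018). The training stage stores one such point $\theta_0$. At a cost of $1/20$ in the error, we may assume that $\theta_0\sim\pi_{\mathcal C}$.

The sampling stage runs $T=\lceil2h^{-1}\log p\rceil+1$ stages of Algorithm 1. This is a two-block Gibbs sampler. Its kernel $P$ leaves $\pi_{\mathcal C}$ invariant.

*Mixing.* The law $\nu_v$ drawn in step 2 of Algorithm 1 is $h^{-1}$-strongly log-concave. The Talagrand and logarithmic Sobolev inequalities give
$$
W_2(\nu_v,\nu_{v'})\le\sqrt{1-h}\,|v-v'|,
$$
as in Chen et al. (2022). One stage therefore contracts $W_2$ by the factor $1-h$.

Step 1 of the algorithm gives $\|P(\theta,\cdot)-P(\theta',\cdot)\|_{TV}\le|\theta-\theta'|/\sqrt h$. By the Poincaré inequality, two independent posterior draws have mean squared distance at most $2p$. Thus
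$$
\mathbb E\|P^T(\theta_0,\cdot)-\pi_{\mathcal C}\|_{TV}\le(1-h)^{T-1}\sqrt{2p/h}\to0 .
$$

*Cost.* Given $v$, the number $\tau$ of calls in one stage is geometric with some success probability $\ell(v)$. In stationarity, $v$ has law $\ell(v)\pi(dv)/\pi(\mathcal C)$.

Let $d(v)$ be the distance from $\sqrt{1-h}\,v$ to $\mathcal C$. Convexity gives $\ell(v)\le e^{-d(v)^2/(2h)}$. Since $\mathcal C+\rho\mathbb B\subset(1+\rho)\mathcal C$, dilation gives
$$
\pi\{d\le\rho\}\le e^{p\rho+ph}\pi(\mathcal C).
$$
Let $\mathcal E$ be a standard exponential variable and set $\rho=\sqrt{2h(3\log p+\mathcal E)}$. Then $\min\{1,p^3e^{-d^2/(2h)}\}=\mathbb P(d\le\rho)$, so
$$
\mathbb E\min\{\tau,p^3\}\le\frac1{\pi(\mathcal C)}\int\min\{1,p^3\ell\}\,d\pi\le e^{ph}\,\mathbb Ee^{p\rho}\le C_1
$$
for an absolute constant $C_1$.

Abort the run, with an arbitrary output, if it needs more than $m=\lceil20C_1T\rceil$ calls. For large $p$ we have $m\le p^3$, so Markov's inequality bounds the probability of aborting by $1/20$. The total error is at most $1/10+o(1)$, and $m=O(p^2\log^2p)$. ∎

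### A.7 Proofs of the corollaries

*Corollary 1.* We have $x(\theta)\le\ell$ exactly when $\theta/(1+\ell/(p^2\varepsilon))\in\mathcal C$. Binary search therefore simulates a $b$-bit call with $b$ membership calls.

The kernel equals $1$ on $\mathcal C$. By dilation, its integral outside $\mathcal C$ is at most
$$
C_\psi\int_0^\infty e^{-t}\,\pi\{0<x\le t\varepsilon\}\,dt\le C_\psi\,\pi(\mathcal C)\int_0^\infty e^{-t}(e^{t/p}-1)\,dt=\frac{C_\psi\,\pi(\mathcal C)}{p-1}.
$$
So the posterior (3) is within $C_\psi/(p-1)$ of $\pi_{\mathcal C}$ in total variation. We obtain a $(bn,bm)$-sampler for $\pi_{\mathcal C}$ with error $1/2+o(1)$, and Theorem 1(i) applies. ∎

*Corollary 2.* Let $\mathcal C\in\mathfrak C_p$ be symmetric. Draw $\theta\sim\pi_{\mathcal C}$ and put $R^2=|\theta|^2+2\mathcal E$, where $\mathcal E$ is an independent standard exponential variable. Given $R$, the point $\theta$ is uniform on $\mathcal C\cap R\mathbb B$. Moreover, $1/p\le R\le p$ with probability $1-o(1)$.

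Round $R$ up to a geometric grid with ratio $1+p^{-2}$. This changes each uniform law by at most $1/p$ in total variation. Hence $\pi_{\mathcal C}$ is within $o(1)$ of a mixture of $O(p^2\log p)$ uniform laws on symmetric convex bodies.

With polynomially many membership calls, we can do two things with probability $1-o(1)$. We can estimate the mixture weights to total error $o(1)$ by sampling from $\pi_{\mathcal C}$. We can also find, for each body, a linear map that makes it nearly isotropic (Kannan et al., 1997).

Now train the given sampler on each transformed body. To produce a draw, choose a body according to the estimated weights, run its sampling stage, and map the output back. This is a $(p^Cn,m)$-sampler for $\pi_{\mathcal C}$ with error $1/4+o(1)$. For large $p$ we have $p^Cn\le\exp(p^{1/8})$ and $\log(p^Cn)\le(C+1)\log n$, so Theorem 1(i) gives the result. ∎
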